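\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{remark*}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\sens}{sens}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\poly}{poly}

\title{The Price of Exact Unlearning for $K$-means Is a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact unlearning requires that, once a data point is removed, a model be distributed as if it had been trained without that point. Unlearning methods for centralized and federated $K$-means make removals cheap by giving up accuracy, for example by keeping sampled data points as centroids. We determine how much accuracy must be given up if the model has $O(K)$ centroids and a removal may change only polylogarithmically many of them. The answer is a factor of exactly $2$. We give a $(2+\epsilon)$-approximation with $O(K/\epsilon^2)$ centroids for which any removal from any dataset changes a logarithmic number of centroids in expectation. Conversely, for every $(2-\epsilon)$-approximation, some removal changes $2^{(\log K)^{c}}$ centroids in expectation, where $c=c(\epsilon)>0$. The lower bound is unconditional. It holds in dimension $O(\log K)$, with unlimited computation, and with up to $2^{(\log K)^{c}}K$ centroids. Without unlearning, $O(K)$ centroids give a $(1+\epsilon)$-approximation in polynomial time, so the loss is caused by unlearning alone. In general metrics the threshold is exactly $9$. The proof also shows that no polylogarithmic approximation for set cover or maximum coverage has polylogarithmic sensitivity.
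\end{abstract}

\section{Introduction}

Privacy law entitles people to withdraw their data from a trained model. Machine unlearning \citep{cao} tries to honor such requests at a small fraction of the cost of retraining. In its exact form, the updated model must have the same distribution as a retrained one. Clustering has been a test case for this goal since the work of \citet{ginart}, who obtained fast removals for $K$-means by altering the training algorithm.

\citet{pan} brought the problem to federated clustering, where each client summarizes its data by a few centroids and a server clusters the summaries. Their clients run only the seeding stage of $K$-means++, so all local centroids are data points. Refining the seeds improves their empirical accuracy, but then every request triggers retraining. Their method loses a factor $O(\log K)$ at each client, and its analysis for adversarial removals assumes balanced clusters and almost no outliers. This leaves a basic question: is a loss of accuracy a defect of particular methods, or is it forced by exact unlearning?

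We answer this question for a cost that every implementation has to pay, the number of centroids that a removal changes. Each such centroid has to be rewritten, and in a federated system the change has to reach the server. Our contributions are the following.
\textbf{1)} We prove that every algorithm with ratio $2-\epsilon$ must change a superpolylogarithmic number of centroids on some removal, whether it uses $K$ centroids or many more (Theorem~\ref{thm:main}). The factor $2$ is the worst-case loss from restricting centroids to data points. Thus no refinement of the seeds recovers any of this loss in the worst case while keeping the changes polylogarithmic.
\textbf{2)} We give a matching algorithm with ratio $2+\epsilon$, $O(K/\epsilon^2)$ centroids and logarithmically many changes per removal, with no assumption on cluster sizes or outliers (Theorems~\ref{thm:accuracy} and~\ref{thm:recourse}).
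\textbf{3)} We show that the corresponding threshold in general metrics is $9$ (Corollary~\ref{cor:metric}).
\textbf{4)} We obtain sensitivity lower bounds for set cover and maximum coverage that hold at ratios far weaker than those of the greedy algorithm (Corollary~\ref{cor:cover}).

\section{Related Works}

\textbf{Unlearning and stable clustering.} Besides the works above, \citet{reddy} study unlearning for federated socially fair $K$-means. \citet{ito} bound the average sensitivity \citep{varma} of $K$-means++ and of coresets, which corresponds to removing a random point. Consistent clustering \citep{lattanzi,bcf,fan} also counts changed centroids, but lets the solution depend on the history of updates, so it does not guarantee exact unlearning. Without any stability requirement, \citet{mmsw} compute a $(1+\epsilon)$-approximation with $O_\epsilon(K)$ centroids in polynomial time.

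\textbf{Sensitivity lower bounds.} The closest lower bounds adapt tools from hardness of approximation. \citet{fy} obtain polynomial bounds from PCP constructions, and \citet{yz} obtain linear bounds for constraint satisfaction from locally testable codes. \citet{fhy} show that approximating set cover within $\log^{\beta}n$, for some constant $\beta>0$, requires sensitivity $n^{\Omega(1)}$. Our sensitivity bounds are smaller than theirs, but they hold at ratios that are easy to achieve in polynomial time. This is what is needed to reach the threshold.

\textbf{Borrowed ideas.} Our algorithm combines random radii in the spirit of \citet{meyerson}, the ball-hitting problem of \citet{plesnik}, and random greedy independent sets \citep{chk}. Dynamic maximal independent sets were used for $K$-center by \citet{bcflp}. In the lower bound, the use of Hadamard matrices to obstruct bounded projections goes back to \citet{sobczyk}. The entropy step is standard in parallel repetition \citep{raz}, the coverage gadget is a partition system as in \citet{feige}, and the final hybrid argument is the covariance identity of \citet{chatterjee}. The Euclidean embedding compresses a homology cover \citep{ags} with the Reed--Muller ``short code'' \citep{short,gvz}. The geometry it produces resembles the Johnson coverage instances of \citet{ckl}.

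\section{Preliminaries}

A dataset $\X$ consists of at most $n$ points of the grid $\{0,\dots,\Delta\}^d$. The parameters $n,d,\Delta,K$ are public. For a finite centroid set $\bC\subset\mathbb{R}^d$, let
\[
\phi(\X;\bC)=\sum_{x\in\X}\min_{c\in\bC}\|x-c\|^2,\qquad \phi^*(\X)=\min_{|\bC|\le K}\phi(\X;\bC).
\]
A randomized algorithm $\A$ is an \emph{$\alpha$-approximation} if $\E\,\phi(\X;\A(\X))\le\alpha\,\phi^*(\X)$ for every $\X$. The benchmark always has $K$ centroids, and we state separately how many $\A$ may use.

\textbf{Exact unlearning.} An unlearning mechanism receives $\bC=\A(\X)$, the dataset, any state stored during training, and a point $x\in\X$. It is \emph{exact} if its output $\bC'$ is distributed as $\A(\X\setminus x)$ \citep{ginart,pan}. Its \emph{recourse} is the size of the symmetric difference $\bC\triangle\bC'$.

\textbf{Adversarial removal.} The dataset and the removed points are arbitrary. They are chosen with knowledge of the algorithm, but not of its random bits.

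\begin{definition}
The \emph{sensitivity} $\sens(\A)$ is the supremum, over $\X$ and $x\in\X$, of the infimum of $\E|\bC\triangle\bC'|$ over all couplings of $\bC\sim\A(\X)$ and $\bC'\sim\A(\X\setminus x)$.
\end{definition}

Every exact mechanism defines such a coupling, so its worst-case expected recourse is at least $\sens(\A)$. By removing points one at a time from $\X$ and from $\X'$ until $\X\cap\X'$ is reached, we get, for every bounded function $f$,
\begin{equation}\label{eq:test}
\Big|\,\E\sum_{c\in\A(\X)}f(c)-\E\sum_{c\in\A(\X')}f(c)\Big|\le\sens(\A)\,\|f\|_\infty\,|\X\triangle\X'|.
\end{equation}

\textbf{Tools.} Besides textbook facts and the Johnson--Lindenstrauss lemma, we use two published results. The \emph{greedy independent set} of a graph with ordered vertices is obtained by scanning the vertices and keeping each one that has no kept neighbor.

\begin{fact}[\citealp{chk}]\label{fact:mis}
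Fix a graph and one of its vertices. Under a uniformly random order, deleting that vertex changes the greedy independent set by $O(1)$ vertices in expectation.
\end{fact}

\begin{fact}[\citealp{bkssz}]\label{fact:rm}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $1\le k\le a$, and let $f:\F_2^a\to\F_2$ have relative Hamming distance $\delta$ from the polynomials of degree less than $k$. For a uniformly random affine subspace $A$ of dimension $k$,
$\PP\big(\sum_{\ell\in A}f(\ell)=1\big)\ge c_0\min\{1,2^k\delta\}$.
\end{fact}

\section{Machine Unlearning above the Threshold}

A uniformly random point of a cluster serves that cluster at twice its optimal cost, in expectation. It therefore suffices to place a centroid close to one random point of every optimal cluster. Alg.~\ref{alg} gives each point a random radius and places a centroid near every resulting ball. The smallest ball of a cluster then plays the role of the random point.

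The difficulty is to do this stably with $O(K)$ centroids. A random greedy independent set thins out balls of equal radius. A matching then discards balls that are served by a smaller ball. Each smaller ball is used only once, which prevents one point from affecting many others.

Let $I=\lceil\log_4 n\rceil$ and $K'=\lceil c_1K/\epsilon^2\rceil$, where $c_1$ is a large absolute constant. The \emph{scales} are the powers of two from $1/4$ up to the first one that is at least $2^I\sqrt d\,\Delta$.

\begin{algorithm}[ht]
\caption{Stable Seeding}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} Dataset $\X$.
\STATE Independently draw a uniform integer $\Theta\in[K+K',K+2K')$, a uniform order of $\X$, and a uniform $\xi_x\in(0,1)$ for each $x\in\X$.
\STATE Let $w_x$ be the smallest of $1,\frac12,\dots,2^{-I}$ with $w_x^2\ge\xi_x$.
\FOR{each scale $\rho$}
\STATE Say that $x$ and $y$ \emph{touch} if $\|x-y\|\le\rho(w_x+w_y)$.
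\STATE Let $M_\rho$ be the greedy independent set of the graph joining touching points with equal $w$.
\STATE On two copies of $M_\rho$, join left $x$ to right $y$ if they touch and $w_y<w_x$.
\STATE Start from $D_\rho=\varnothing$ and scan the left vertices in order. Add $x$ to $D_\rho$ if some matching saturates $D_\rho\cup\{x\}$.
\STATE $\bC_\rho\leftarrow M_\rho\setminus D_\rho$.
\ENDFOR
\RETURN $\bC_{\hat\rho}$, where $\hat\rho$ is the smallest scale with $|\bC_{\hat\rho}|\le\Theta$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

\begin{theorem}\label{thm:accuracy}
For every $\epsilon\in(0,1)$, Algorithm~\ref{alg} runs in polynomial time, returns $O(K/\epsilon^2)$ data points, and is a $(2+\epsilon)$-approximation.
\end{theorem}

The proof is in Appendix~\ref{app:accuracy}.

\subsection{Complexity Analysis}

To unlearn $x$, erase $x$, $\xi_x$ and the position of $x$ in the order. Then recompute the output with all other random choices unchanged.

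\begin{theorem}\label{thm:recourse}
This mechanism is exact. For every dataset and every fixed sequence of removals, each removal has expected recourse $O(\log(nd\Delta))$.
\end{theorem}

The bound depends on neither $K$ nor $\epsilon$. The proof is in Appendix~\ref{app:recourse}.

\section{Limits of Machine Unlearning below the Threshold}

Our main result shows that the constant $2$ cannot be lowered.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there is $c=\Omega(1/\log(2/\epsilon))$ such that the following holds for all sufficiently large $K$, with $n=K^2$ and suitable $d=O(\epsilon^{-2}\log K)$ and $\Delta=\poly(d/\epsilon)$. If $\A$ is a $(2-\epsilon)$-approximation that returns at most $2^{(\log K)^c}K$ centroids in $\mathbb{R}^d$, then
\[
\sens(\A)\ge2^{(\log K)^c}.
\]
\end{theorem}

For the same parameters, Alg.~\ref{alg} has recourse $O(\log K)$. The proof of Theorem~\ref{thm:main}, given in Appendix~\ref{app:main}, combines the two results stated next.

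\subsection{A Hard Coverage Problem}

A \emph{set system} consists of finitely many elements and named sets of elements, with every element in some set. A \emph{coverage algorithm} for a fixed system receives a subset $\X$ of the elements and returns a family of sets. Its sensitivity is defined as before, with sets in place of centroids, and \eqref{eq:test} still holds.

A system has \emph{description size} $a$ if its elements and sets have binary names, and a fan-in-two Boolean circuit with $a$ inputs and gates in total accepts precisely the pairs of names $(e,S)$ with $e\in S$. A \emph{$\Lambda$-lift} replaces every element by $\Lambda$ copies. It replaces every set $S$ by $\Lambda$ disjoint sets, each consisting of one copy of every element of $S$.

\begin{theorem}\label{thm:cover}
For every sufficiently large integer $T$ there is a set system with $2^{O(T^{14})}$ elements and sets, with description size $T^{O(1)}$, and with all sets of the same size $r\le2^{T/5}$, and there is an integer $Q\le2^{O(T^{14})}$, such that the following holds. Fix any $\Lambda$-lift, and let $K=\Lambda Q$ and $\beta=2^{T/100}$. Suppose that a coverage algorithm always returns at most $\beta K$ sets. Suppose also that, whenever $\X$ is a disjoint union of $K$ sets, it covers at least a $1/\beta$ fraction of $\X$ in expectation. Then its sensitivity on inputs of size at most $rK$ is at least $2^{T/2}$.
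\end{theorem}

The proof (Appendix~\ref{app:cover}) forces the algorithm to compute the normalized Hadamard transform $Hz$ of a hidden vector $z\in\{\pm1\}^N$, where $N=4^T$. Flipping one bit of $z$ moves $Hz$ by $2\sqrt N$ in the $\ell_1$ norm, and this is the source of the instability.

We write the fast Hadamard transform as a perfect matching problem in a $4$-partite hypergraph. The $T$ layers of the transform are orthogonal maps, so a fractional matching with error $1/\poly(T)$ already reveals $Hz$. After $\poly(T)$ repetitions, even a very small matching has this accuracy in an average coordinate. Every useful solution therefore contains many sets that are correlated with $Hz$, and a stable algorithm cannot produce such sets.

\subsection{From Coverage to Euclidean Clustering}

After a lift, every succinctly described set system can be realized by Euclidean balls, with a gap of almost $2$ in the squared radius.

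\begin{lemma}\label{lem:embed}
Let $\epsilon\in(0,1)$, and let a set system have description size $a$, sufficiently large in terms of $\epsilon$. There is $\Lambda_0\le2^{a^{O(\log(2/\epsilon))}}$ with the following property. For every multiple $\Lambda$ of $\Lambda_0$, the $m$ elements of some $\Lambda$-lift can be placed at distinct points of a scaled copy of $\{0,\dots,\Delta\}^d$, with $d=O(\epsilon^{-2}\log m)$ and $\Delta=\poly(d/\epsilon)$, so that:
\begin{itemize}
\item[(i)] two elements of the same lifted set have squared distance at most $2$;
\item[(ii)] the elements in any ball of squared radius $2-\epsilon$ can be covered by at most $16/\epsilon^2$ lifted sets.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:embed}.

\subsection{General Metrics and Covering Problems}

In metric $K$-means, the data lie in a fixed finite metric space with nonzero distances in $[1,\Delta]$, and centroids must be chosen from a fixed candidate set.

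\begin{corollary}\label{cor:metric}
Fix $\epsilon\in(0,1)$. Metric $K$-means has a polynomial-time $(9+\epsilon)$-approximation with $O(K/\epsilon^2)$ centroids and an exact unlearning mechanism of expected recourse $O(\log(n\Delta))$. For every large $K$ there is a metric with $\poly(K)$ points and $\Delta=3$ on which every $(9-\epsilon)$-approximation with at most $2^{(\log K)^{1/15}}K$ centroids has sensitivity at least $2^{(\log K)^{1/15}}$.
\end{corollary}

\begin{corollary}\label{cor:cover}
For infinitely many $m$ there is a set system with $m$ elements and sets in total on which every algorithm that approximates maximum coverage or set cover within a factor $2^{(\log m)^{1/15}}$, in expectation, has sensitivity at least $2^{(\log m)^{1/15}}$ under the removal of an element.
\end{corollary}

Both are proved in Appendix~\ref{app:cor}.

\begin{remark*}
The thresholds are sharp when $O_\epsilon(K)$ centroids are allowed. With exactly $K$ centroids the lower bounds still hold, but we do not prove matching upper bounds. Theorem~\ref{thm:recourse} bounds recourse, and we claim only polynomial time per removal. We also leave open whether the bound of Theorem~\ref{thm:main} can be raised to $K^{\Omega(1)}$.
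\end{remark*}

\appendix

\section{Proof of Theorem~\ref{thm:accuracy}}\label{app:accuracy}

Fix an optimal clustering, and let $d_x$ be the distance from $x$ to its optimal centroid. Call $x$ \emph{exceptional} at scale $\rho$ if $d_x>\rho w_x$, and let $Z_\rho$ be the number of exceptional points.

\begin{lemma}\label{lem:scale}
Every $x\in\X$ is within distance $5\rho w_x$ of $\bC_\rho$, and $|\bC_\rho|\le K+Z_\rho$.
\end{lemma}

\begin{proof}
By maximality of $M_\rho$, the point $x$ is within distance $2\rho w_x$ of some $x_0\in M_\rho$ with $w_{x_0}=w_x$. Fix a matching that saturates $D_\rho$. While $x_i\in D_\rho$, let $x_{i+1}$ be the right vertex matched to it. The value of $w$ at least halves in each step. The walk therefore ends in $\bC_\rho$, and its length is at most $\rho(w_{x_0}+2w_{x_1}+2w_{x_2}+\cdots)\le3\rho w_x$.

The sets of left vertices that can be saturated form a matroid, and $D_\rho$ is its greedy basis. Hence $|D_\rho|$ is the size of a maximum matching. The non-exceptional points of one optimal cluster touch each other, so those in $M_\rho$ have distinct values of $w$. Match each of them to the one with the next smaller value. This leaves at most $K+Z_\rho$ left vertices unmatched in total.
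\end{proof}

At the largest scale $Z_\rho=0$, so $\hat\rho$ exists. The output has at most $\Theta\le3K'$ points, and the running time is polynomial. At scale $1/4$ only coincident points touch, so $\bC_{1/4}$ has cost zero. Let $\tilde\rho=\hat\rho$ if $\hat\rho>1/4$, and $\tilde\rho=0$ otherwise. Then every $x$ is within distance $5\tilde\rho w_x$ of the output.

Since $w_x^2\ge\xi_x$, the variable $Z_\rho$ is a sum of independent indicators with $\E Z_\rho\le\phi^*(\X)/\rho^2$. Let $\rho_0^2=e\phi^*(\X)/K'$. If $\hat\rho=2\rho$ for a scale $\rho$, then $Z_\rho\ge K'$ by Lemma~\ref{lem:scale}. This event has probability at most $(\E Z_\rho)^{K'}/K'!\le(\rho_0/\rho)^{2K'}$. As $K'\ge3$,
\[
\E\tilde\rho^4\le\sum_\rho(2\rho)^4\min\{1,(\rho_0/\rho)^6\}=O(\rho_0^4).
\]

For a nonempty optimal cluster $P$, let $x_P$ be its point with the smallest $\xi$. We have $w_x^2\le4\xi_x+1/n$ and $\E\xi_{x_P}^2\le2/|P|^2$. Therefore $W=\sum_P|P|w_{x_P}^2$ satisfies $(\E W^2)^{1/2}\le(4\sqrt2+1)K$. By Cauchy--Schwarz and the choice of $c_1$,
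\begin{equation}\label{eq:move}
\E\sum_P|P|\min_{c\in\bC_{\hat\rho}}\|x_P-c\|^2\le25\,\E(\tilde\rho^2W)=O(K\rho_0^2)\le\frac{\epsilon^2}{400}\,\phi^*(\X).
\end{equation}
The point $x_P$ is uniform in $P$, and the optimal centroid of $P$ is its mean. Thus $\E\sum_P\sum_{x\in P}\|x-x_P\|^2=2\phi^*(\X)$. Minkowski's inequality now gives
\[
\E\,\phi(\X;\bC_{\hat\rho})\le(\sqrt2+\epsilon/20)^2\phi^*(\X)\le(2+\epsilon)\phi^*(\X).\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:recourse}}\label{app:recourse}

The retained random choices have the same joint law as in a fresh run on $\X\setminus x$. Hence the mechanism is exact, and it suffices to analyze one removal. Primes denote objects after the removal.

Fix a scale and condition on the values $\xi_y$, which determine the graph in line~6. Fact~\ref{fact:mis} gives $\E|M_\rho\triangle M'_\rho|=O(1)$.

Adding or removing one point of $M_\rho$ adds or removes one left and one right vertex. Inserting an element into an ordered matroid changes the greedy basis by at most two elements, because the new element may enter and displace one other. This handles a left vertex. Deleting a right vertex $y$ has the same effect on the original left vertices as inserting, first in the order, a new left vertex adjacent only to $y$. So it also changes $D_\rho$ by $O(1)$ elements. It follows that $\delta_\rho=|\bC_\rho\triangle\bC'_\rho|$ has expectation $O(1)$.

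Now condition on everything except $\Theta$. If $\hat\rho=\hat\rho'$, the recourse is at most $\sum_\rho\delta_\rho$. Otherwise, for some $\rho$, exactly one of $|\bC_\rho|$ and $|\bC'_\rho|$ is at most $\Theta$. This has probability at most $\sum_\rho\delta_\rho/K'$, and the recourse is then at most $6K'$. The expected recourse is thus at most $7\sum_\rho\E\delta_\rho$, and there are $O(\log(nd\Delta))$ scales. \qed

\section{Proof of Theorem~\ref{thm:cover}}\label{app:cover}

Throughout, $T$ is sufficiently large and
\begin{gather*}
N=4^T,\qquad V=(T+1)N,\qquad B=T2^T,\qquad M=2BV,\\
\kappa=\frac1{T(T+1)},\qquad\delta=T^{-5},\qquad R=T^{12},\qquad b=\lfloor T/10\rfloor.
\end{gather*}

\subsection{A Linear System for the Hadamard Transform}

Index $\mathbb{R}^N$ by $u\in\{0,1\}^{2T}$, and let $u[i\leftarrow0]$ and $u[i\leftarrow1]$ denote $u$ with bit $i$ overwritten. Define
\[
(H_iy)_u=y_{u[i\leftarrow0]}+(-1)^{u_i}y_{u[i\leftarrow1]}.
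\]
The matrices $H_i$ are symmetric, commute, and have square equal to twice the identity. Hence $H=2^{-T}H_1\cdots H_{2T}$ is symmetric and orthogonal, with entries $\pm2^{-T}$.

For $z\in\{\pm1\}^N$, consider the following system in the $V$ variables $y^{(j)}_u$, $0\le j\le T$:
\begin{equation}\label{eq:system}
y^{(0)}=2^Tz,\qquad H_{2j}\,y^{(j)}-H_{2j-1}\,y^{(j-1)}=0\quad(1\le j\le T).
\end{equation}
Its solution $y^{(j)}=2^{T-j}H_1\cdots H_{2j}z$ is integral, and $y^{(T)}=2^THz$. Call $z$ \emph{flat} if all entries of this solution lie in $[-B,B]$. For uniform $z$, each $2^{-T}y_u^{(j)}$ is a Rademacher sum of variance one. By Hoeffding's inequality, $z$ is flat with probability at least $1-2Ve^{-T^2/2}\ge1/2$.

Both the variables $v$ and the scalar equations $q$ are indexed by pairs $(j,u)$. Write equation $q$ as $\sum_va_{qv}y_v=f_q(z)$, where $a_{qv}\in\{0,\pm1\}$, and let $|q|\in\{1,4\}$ be its number of variables. Every variable occurs in at most four equations, including the one with its own index.

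Color equation $(j,u)$ by the parity of $j$ and the parity of the Hamming weight of $u$, and name the colors $k\in[4]$. Two equations that share a variable either have consecutive values of $j$, or have the same $j$ and indices $u$ that differ in one bit. So equations of the same color have no common variable.

\subsection{A Matching Problem}

A \emph{literal} is a pair $(v,\sigma)$ with $\sigma=\pm1$. The \emph{slots} of color $k$ are the pairs $(q,\tau)$, with $q$ of color $k$ and $\tau=\pm1$, together with one extra slot $\bot_k$. Let $\pi_k(v,\sigma)=(q,\sigma a_{qv})$ if $v$ occurs in an equation $q$ of color $k$, and let $\pi_k(v,\sigma)=\bot_k$ otherwise. Give the slots the nonnegative integer capacities
\[
\capa_z(q,\tau)=B|q|+\tau f_q(z),\qquad\capa_z(\bot_k)=B\,|\pi_k^{-1}(\bot_k)|.
\]
The capacities of each color sum to $M$.

A \emph{token} of color $k$ is a pair $(s,i)$, where $s$ is a slot of that color and $i\in[M]$. Let $U_k(z)$ be the set of the $M$ tokens of color $k$ with $i\le\capa_z(s)$. Flipping one bit of $z$ replaces at most $2^{T+1}\le M/N$ tokens of $U_k(z)$. An \emph{edge} consists of a literal $\omega$ and numbers $i_1,\dots,i_4\in[M]$. Its $k$-th \emph{endpoint} is the token $(\pi_k(\omega),i_k)$. The edges do not depend on $z$.

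\begin{lemma}\label{lem:complete}
If $z$ is flat, there are $M$ edges whose $k$-th endpoints enumerate $U_k(z)$, for every $k\in[4]$.
\end{lemma}

\begin{proof}
Take $B+\sigma y_v\ge0$ copies of each literal $(v,\sigma)$, where $y$ solves \eqref{eq:system}. The number of copies that $\pi_k$ sends to $(q,\tau)$ is $\sum_{v:a_{qv}\ne0}(B+\tau a_{qv}y_v)=\capa_z(q,\tau)$. The number sent to $\bot_k$ is $\capa_z(\bot_k)$. Define $i_k$ by numbering the copies within each slot.
\end{proof}

The next lemma says that every nearly perfect fractional matching is correlated with $Hz$. Let $\score_z(v,\sigma)=\sigma(Hz)_u$ if $v=(T,u)$, and let $\score_z(v,\sigma)=0$ for all other variables.

\begin{lemma}\label{lem:sound}
Let $z$ be flat. Let $\mu$ be a distribution on literals whose images satisfy $\|\pi_k\mu-\capa_z/M\|_1\le\delta$ on the slots of each color $k$. Then $\E_\mu\score_z\ge3\kappa/4$.
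\end{lemma}

\begin{proof}
For an equation $q$ of color $k$, let $\eta_q=\sum_\tau|(\pi_k\mu)(q,\tau)-\capa_z(q,\tau)/M|$. Then $\sum_q\eta_q\le4\delta$. Put $x_v=V(\mu(v,+1)-\mu(v,-1))$. Subtracting the masses of the two slots of $q$ gives
\[
\Big|\sum_va_{qv}x_v-f_q(z)/B\Big|\le V\eta_q.
\]
A slot of an equation has capacity at most $4B=2M/V$. Hence $|x_v|\le2+V\eta_q$, where $q$ has the same index as $v$. If $\bar x$ denotes $x$ clipped to $[-2,2]$, then $\|x-\bar x\|_1\le4\delta V$.

Let $\zeta_q=\sum_va_{qv}\bar x_v-f_q(z)/B$. Then $\|\zeta\|_1\le4\delta V+16\delta V$ and $\|\zeta\|_\infty\le8$, so $\|\zeta\|_2^2\le160\delta V$. The errors $\theta^{(j)}=\bar x^{(j)}-y^{(j)}/B$ satisfy $\theta^{(0)}=\zeta^{(0)}$ and $H_{2j}\theta^{(j)}=H_{2j-1}\theta^{(j-1)}+\zeta^{(j)}$. Each $H_i/\sqrt2$ is orthogonal, so
\[
\|\theta^{(T)}\|_2\le\sum_{j=0}^T\|\zeta^{(j)}\|_2\le\sqrt{T+1}\,\|\zeta\|_2\le(T+1)\sqrt{160\delta N}.
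\]
Finally, $y^{(T)}/B=Hz/T$, $\|Hz\|_2=\sqrt N$, and $\|Hz\|_\infty\le T$ by flatness. Therefore
\[
\E_\mu\score_z=\frac{\langle x^{(T)},Hz\rangle}{V}\ge\frac{N/T-\sqrt N\,\|\theta^{(T)}\|_2-T\|x-\bar x\|_1}{V}\ge\kappa-\sqrt{160\delta}-4\delta T\ge\frac{3\kappa}4.\qedhere
\]
\end{proof}

\subsection{Repetition}

A \emph{tuple} $E$ is a sequence of $R$ edges. Its $k$-th endpoint $E[k]$ is the sequence of their $k$-th endpoints, and $\score_z(E)$ is the average score of their literals. Call $E$ \emph{spread} if its $R$ literals have distinct variables. Define
\[
g_E(z)=\min\{1,\max\{0,\;4\score_z(E)/\kappa-1\}\}
\]
if $E$ is spread, and $g_E=0$ otherwise.

For a spread tuple, $\score_z(E)=\langle H\varphi,z\rangle$, where the vector $\varphi$ depends only on $E$ and satisfies $\|\varphi\|_1\le1$ and $\|\varphi\|_2^2\le1/R$. Thus $\|H\varphi\|_\infty\le2^{-T}$, and Hoeffding's inequality gives $\PP_z(\score_z(E)>\kappa/4)\le e^{-\kappa^2R/32}$. Consequently, for every tuple,
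\begin{equation}\label{eq:g}
\E_z\,g_E(z)\le2^{-T},\qquad\text{and flipping one bit of $z$ changes $g_E(z)$ by at most }\lambda:=8\cdot2^{-T}/\kappa.
\end{equation}

\begin{lemma}\label{lem:repeat}
Let $z$ be flat, and let $\mathcal F$ be a multiset of tuples with $g_E(z)<1$. Suppose that, for each $k$, the endpoints $E[k]$ with $E\in\mathcal F$ lie in $U_k(z)^R$, and none occurs more than $J$ times. Then $|\mathcal F|\le2^{-T}JM^R$.
\end{lemma}

\begin{proof}
If $E$ is not spread, then for some $k$ two tokens of $E[k]$ belong to the same equation. An equation owns at most a fraction $8B/M=4/V$ of $U_k(z)$. So $\mathcal F$ contains at most $4\binom R2(4/V)JM^R\le(8R^2/V)JM^R$ such tuples.

Let $\mathcal F'$ consist of the spread members. All of them have score less than $\kappa/2$. Suppose that $|\mathcal F'|\ge e^{-T^2/2}JM^R$. Choose $E\in\mathcal F'$ uniformly, and then choose one of its $R$ edges uniformly. The entropy of $E[k]$ is at least $\ln(|\mathcal F'|/J)\ge R\ln M-T^2/2$. By subadditivity and concavity of entropy, the $k$-th endpoint of the chosen edge has entropy at least
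\[
\ln M-\frac{T^2}{2R}=\ln M-\frac{\delta^2}2.
\]
By Pinsker's inequality, its law is within $\delta$ in $\ell_1$ of the uniform distribution on $U_k(z)$. Passing from tokens to slots, we see that the law of the chosen literal satisfies the hypothesis of Lemma~\ref{lem:sound}. The average score in $\mathcal F'$ is then at least $3\kappa/4$, a contradiction. The lemma follows because $8R^2/V+e^{-T^2/2}\le2^{-T}$.
\end{proof}

\subsection{The Set System}

A set is named by a sequence $S=(E_1,\dots,E_b)$ of tuples. It has $r=4^b$ elements, one of each \emph{type} $\alpha\in[4]^b$, namely
\[
(\alpha,\;E_1[\alpha_1],\dots,E_b[\alpha_b]).
\]
The elements of the system are those that occur in some set. Tokens and edges have names of $O(T)$ bits, so elements and sets have names of $O(TRb)=O(T^{14})$ bits. The maps $\pi_k$ are computable in time $\poly(T)$, so the description size is $T^{O(1)}$.

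Let $Q=M^{Rb}$ and fix a $\Lambda$-lift. Let $\X_z$ consist of all copies of all elements $(\alpha,e_1,\dots,e_b)$ with $e_h\in U_{\alpha_h}(z)^R$ for every $h\in[b]$. Then $|\X_z|=rK$. A union bound over the $Rb$ tokens of an element shows that
\begin{equation}\label{eq:flip}
|\X_z\triangle\X_{z'}|\le2Rb\,rK/N\qquad\text{if $z$ and $z'$ differ in one bit.}
\end{equation}
Let $z$ be flat, and consider the $Q$ sets built only from the edges of Lemma~\ref{lem:complete}. Their $K$ lifts partition $\X_z$.

For a lift $S$ of $(E_1,\dots,E_b)$, put $g_S=\max_hg_{E_h}$. By \eqref{eq:g}, $\E_zg_S(z)\le b2^{-T}$, and flipping one bit changes $g_S$ by at most $\lambda$.

\begin{lemma}\label{lem:low}
Let $z$ be flat. A family of at most $\beta K$ lifted sets with $g_S(z)<1$ covers at most a $1/(2\beta)$ fraction of $\X_z$.
\end{lemma}

\begin{proof}
Assign each covered element of $\X_z$ to one set that covers it. The sets that receive at most $3^b$ elements account for at most $3^b\beta K$ elements.

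Any other set receives more than $3^b$ distinct types, so these types show all four colors in some coordinate $h$. Choose such an $h$, and received types $\alpha^1,\dots,\alpha^4$ with $\alpha^k_h=k$. There are at most $br^4$ possible choices. Fix one, and let $\mathcal F$ be the multiset of the tuples $E_h$ of the sets with this choice.

Every $E_h[k]$ lies in $U_k(z)^R$, since it is a component of a received element. Different sets received different elements of type $\alpha^k$, and exactly $\Lambda M^{R(b-1)}$ elements of $\X_z$ of that type have a given $h$-th component. Lemma~\ref{lem:repeat} with $J=\Lambda M^{R(b-1)}$ gives $|\mathcal F|\le2^{-T}K$.

Each set has $r$ elements, so the covered fraction is at most
\[
\beta(3/4)^b+br^42^{-T}=O(2^{-0.03T})\le1/(2\beta).\qedhere
\]
\end{proof}

\subsection{Stable Algorithms Cannot Find the Correlated Sets}

Let $\A$ satisfy the hypotheses of Theorem~\ref{thm:cover}, and define
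\[
\Psi(z,z')=\E\sum_{S\in\A(\X_z)}g_S(z'),
\]
where the expectation is over the randomness of $\A$. Let $z$ be flat. By Lemma~\ref{lem:low}, the returned sets with $g_S(z)=1$ cover at least $rK/(2\beta)$ elements in expectation. Hence $\Psi(z,z)\ge K/(2\beta)$. For independent uniform $z$ and $z'$ we obtain
\begin{equation}\label{eq:gap}
\E\Psi(z,z)-\E\Psi(z,z')\ge\frac K{4\beta}-\beta Kb2^{-T}\ge\frac K{8\beta}.
\end{equation}

We now bound the same difference from above. Number the coordinates $1,\dots,N$, and let $z^i=(z'_1,\dots,z'_i,z_{i+1},\dots,z_N)$. Put $f_i(S)=g_S(z^{i-1})-g_S(z^i)$, so that $\|f_i\|_\infty\le\lambda$. The left side of \eqref{eq:gap} equals $\sum_{i=1}^N\E\sum_{S\in\A(\X_z)}f_i(S)$.

Exchanging $z_i$ and $z'_i$ preserves the law of $(z,z')$ and negates $f_i$. It turns $z$ into a vector $\tilde z$ that differs from $z$ in at most one bit. By \eqref{eq:test} and \eqref{eq:flip}, applied for each fixed pair $(z,z')$,
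\[
\E\sum_{S\in\A(\X_z)}f_i(S)=\frac12\,\E\Big(\sum_{S\in\A(\X_z)}f_i(S)-\sum_{S\in\A(\X_{\tilde z})}f_i(S)\Big)\le\sens(\A)\,\frac{\lambda Rb\,rK}{N}.
\]
Summing over $i$ and comparing with \eqref{eq:gap} gives
\[
\sens(\A)\ge\frac1{8\beta\lambda Rbr}=\frac{\kappa\,2^T}{64\beta Rbr}\ge\frac{2^{0.79T}}{\poly(T)}\ge2^{T/2}.\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

Let $t\ge6$ be the least integer such that $p:=2^{-t}\le c_0\epsilon/32$, and assume $a>t$.

\textbf{Labels.} For $e\in S$, let the \emph{label} $\ell(e,S)\in\F_2^a$ list the values of all inputs and gates of the circuit on $(e,S)$. The set $\mathcal L$ of labels is the common zero set of polynomials of degree at most two, one for each gate and one for the output.

Let $\mathcal P$ be the space of polynomial functions on $\F_2^a$ of degree at most $t$. For $\ell\in\F_2^a$, let $[\ell]\in\mathcal P^*$ be evaluation at $\ell$. The evaluations span the dual space $\mathcal P^*$. The \emph{weight} $|\gamma|$ of $\gamma\in\mathcal P^*$ is the least number of evaluations that sum to $\gamma$. Given $j$ distinct points, a product of $j-1$ affine functions equals one at any chosen point and zero at the others. Hence any seven distinct evaluations are linearly independent.

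Let $\Gamma$ be the span of $\{[\ell]:\ell\in\mathcal L\}$, and let $\Lambda_0=|\Gamma|\le2^{(a+1)^t}$. We claim that
\begin{equation}\label{eq:closed}
\text{if $\gamma\in\Gamma$ is a sum of evaluations at $j\le3$ distinct points, then these points are labels.}
\end{equation}
Suppose that one of the points is not a label. Then a defining polynomial of $\mathcal L$ equals one there. Multiply it by a polynomial of degree at most two that equals one at this point and zero at the others. The product lies in $\mathcal P$ and vanishes on $\mathcal L$, yet $\gamma$ takes the value one on it. This contradicts $\gamma\in\Gamma$.

\textbf{A distance on $\Gamma$.} Let $A$ be a uniformly random affine subspace of $\F_2^a$ of codimension $t$. Its indicator $1_A$ lies in $\mathcal P$. Define
\[
D(\gamma)=\PP_A(\gamma(1_A)=1)/p.
\]
Then $D(\gamma+\gamma')=\|\psi(\gamma)-\psi(\gamma')\|^2$, where $\psi(\gamma)$ is the real $0/1$ vector $(\gamma(1_A))_A$ multiplied by a fixed constant.

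Let $j=|\gamma|$. A point lies in $A$ with probability $p$, and two distinct points both lie in $A$ with probability at most $p^2$. Thus $j(1-jp)\le D(\gamma)\le j$. If $4\le j\le4/c_0$, this gives $D(\gamma)\ge4-\epsilon/2$.

If $j>4/c_0$, let $f$ be the indicator of the $j$ points in a shortest representation of $\gamma$. The dual code of $\mathcal P$ consists of the polynomials of degree less than $a-t$. Adding one of them to $f$ gives another representation of $\gamma$, so $f$ has relative distance $j2^{-a}$ from them. Fact~\ref{fact:rm} with $k=a-t$ gives $D(\gamma)\ge c_0\min\{1/p,j\}\ge4$. Altogether,
\begin{equation}\label{eq:far}
|\gamma|=2\ \Longrightarrow\ 3/2\le D(\gamma)\le2,\qquad|\gamma|\ge4\ \Longrightarrow\ D(\gamma)\ge4-\epsilon/2.
\end{equation}

\textbf{The lift.} The lifted elements are the triples $(e,\gamma,i)$ with $\gamma\in\Gamma$ and $i\in[\Lambda/\Lambda_0]$. The lifted set $(S,\gamma,i)$ consists of the elements $(e,\gamma+[\ell(e,S)],i)$ with $e\in S$. This is a $\Lambda$-lift.

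Let $\partial_1\gamma$ be the restriction of $\gamma$ to the polynomials that depend only on the name of the element. Let $\partial_2\gamma$ be its restriction to those that depend only on the name of the set. Thus $\partial_1[\ell(e,S)]=[e]$ and $\partial_2[\ell(e,S)]=[S]$. In each of these two smaller spaces, too, any seven distinct evaluations are independent.

Give $(e,\gamma,i)$ the \emph{tag} $(\partial_1\gamma+[e],\,\partial_2\gamma,\,i)$. All elements of a lifted set have the same tag. Place $(e,\gamma,i)$ at the concatenation of $\psi(\gamma)$ with $\sqrt2$ times the standard basis vector indexed by its tag. Call two elements \emph{far} if their squared distance is at least $4-\epsilon/2$. We check three properties.

\emph{(a) Distinct elements of one lifted set have squared distance in $[3/2,2]$.} They have equal tags, and their $\Gamma$-components differ by the sum of two distinct evaluations. Apply \eqref{eq:far}.

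\emph{(b) Distinct elements that are not far lie in a common lifted set.} Their tags are equal, so they have the form $(e,\gamma,i)$ and $(e',\gamma',i)$. By \eqref{eq:far} and \eqref{eq:closed}, $\gamma+\gamma'=\sum_{h=1}^j[\ell(e_h,S_h)]$ for $j\le3$ distinct labels. Equality of the tags says that
\[
\sum_h[S_h]=0,\qquad\sum_h[e_h]=[e]+[e'].
\]
By independence, every set occurs an even number of times among the $S_h$. The case $j=0$ would make the two elements equal. So $j=2$ and $S_1=S_2$. Then $e_1\ne e_2$, and hence $\{e_1,e_2\}=\{e,e'\}$. Both elements lie in the lifted set $(S_1,\gamma+[\ell(e,S_1)],i)$.

\emph{(c) If two different lifted sets contain $x$, and $y,y'\ne x$ are taken one from each, then $y$ and $y'$ are far.} Lifts of the same set are disjoint, so the two sets are lifts of different sets. The $\Gamma$-components of $y$ and $y'$ therefore differ by the sum of four distinct evaluations. By independence this sum has weight four, and \eqref{eq:far} applies.

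\textbf{Dimension.} All squared distances lie in $[3/2,\,1/p+4]$. Apply the Johnson--Lindenstrauss lemma with distortion $1\pm\epsilon/1000$, round to a grid of spacing $\epsilon/(1000\sqrt d)$, and rescale. The points remain distinct, pairs in a common set have squared distance at most $2$, and far pairs have squared distance at least $4-\epsilon$. This gives (i) and the bounds on $d$ and $\Delta$.

\textbf{Balls.} Let $Y$ be the set of elements in a ball with center $c$ and squared radius $2-\epsilon$. If $x_1,\dots,x_j\in Y$ are pairwise far, then
\[
\binom j2(4-\epsilon)\le\sum_{h<h'}\|x_h-x_{h'}\|^2\le j\sum_h\|x_h-c\|^2\le j^2(2-\epsilon),
\]
so $j\le4/\epsilon$. Take a maximal such family. By (b), every other element of $Y$ shares a lifted set with some $x_h$. By (c) and the same bound, at most $4/\epsilon$ lifted sets through $x_h$ contain another element of $Y$. Take these sets, or an arbitrary set through $x_h$ if there are none. This covers $Y$ by at most $16/\epsilon^2$ sets and proves (ii). \qed

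\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Apply Lemma~\ref{lem:embed}, with parameter $\epsilon/2$, to the system of Theorem~\ref{thm:cover}. There is an exponent $s=O(\log(2/\epsilon))$ such that, for large $T$, both $\Lambda_0Q$ and the number of elements of the unlifted system are at most $2^{T^s}$. Given a large $K$, let $T=\lfloor(\log_2K)^{1/s}\rfloor$ and $c=1/(2s)$. Choose a multiple $\Lambda$ of $\Lambda_0$ such that $K_0=\Lambda Q$ lies in $[K/2,K]$. The lift has at most $K^2$ elements, which gives the stated $n$, $d$ and $\Delta$. Scaling affects neither approximation ratios nor sensitivity, so we use the units of Lemma~\ref{lem:embed}.

For every point $x\in\mathbb{R}^d$, fix at most $64/\epsilon^2$ lifted sets that cover the elements within squared distance $2-\epsilon/2$ of $x$. Let this choice depend only on which elements these are. Define a coverage algorithm $\A'$ that runs $\A$ and returns all sets associated with its centroids. Then
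\[
\sens(\A')\le(64/\epsilon^2)\sens(\A).
\]
Since $(\log K)^c\le\sqrt{T+1}$, the algorithm $\A'$ returns at most $2^{T/100}K_0$ sets when $K$ is large.

Let $\X$ be a disjoint union of $K_0$ lifted sets. By Lemma~\ref{lem:embed}(i), the cost of one such set around its mean is at most $\frac1r\binom r2\cdot2\le r$. Hence $\phi^*(\X)\le|\X|$, and the expected cost of $\A$ is at most $(2-\epsilon)|\X|$. An element that $\A'$ does not cover costs more than $2-\epsilon/2$. The expected covered fraction is therefore at least
\[
1-\frac{2-\epsilon}{2-\epsilon/2}\ge\frac\epsilon4\ge2^{-T/100}.
\]
Theorem~\ref{thm:cover} gives $\sens(\A)\ge\epsilon^22^{T/2}/64\ge2^{(\log K)^c}$. \qed

\section{Proofs of Corollaries~\ref{cor:metric} and~\ref{cor:cover}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:metric}]
Run Algorithm~\ref{alg} in the given metric, with $\Delta$ in place of $\sqrt d\,\Delta$. Replace every returned point by its nearest candidate, with ties broken in a fixed way. This does not increase the recourse. The proofs of Lemma~\ref{lem:scale}, of \eqref{eq:move} and of Theorem~\ref{thm:recourse} hold in every metric.

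Let $y$ be the returned point closest to $x_P$, and let $h_P$ be its distance from $x_P$. The candidate nearest to $y$ is within distance $h_P+d_{x_P}$ of $y$. It is therefore within distance $d_x+2d_{x_P}+2h_P$ of each $x\in P$. Since $\E\sum_P|P|d_{x_P}^2=\phi^*(\X)$, Minkowski's inequality and \eqref{eq:move} bound the expected cost by $(3+\epsilon/10)^2\phi^*(\X)\le(9+\epsilon)\phi^*(\X)$.

For the lower bound, choose $T=\Theta((\log K)^{1/14})$ so that $Q$ and the size of the system of Theorem~\ref{thm:cover} are at most $K$. Take the lift consisting of $\lfloor K/Q\rfloor$ disjoint copies. The elements are the possible data points, and the sets are the candidates. An element has distance $1$ from the sets containing it and distance $3$ from the other sets. All remaining nonzero distances equal $2$. This is a metric.

If $\X$ is a disjoint union of $Q\lfloor K/Q\rfloor$ sets, then $\phi^*(\X)=|\X|$. A covered element costs $1$ and an uncovered one costs $9$. A $(9-\epsilon)$-approximation thus covers at least an $\epsilon/8$ fraction of $\X$ in expectation, and Theorem~\ref{thm:cover} applies.
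\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cover}]
Use Theorem~\ref{thm:cover} with $\Lambda=1$, so that $T=\Omega((\log m)^{1/14})$. For maximum coverage with budget $K=Q$, the theorem applies directly.

For set cover, truncate the output to its first $\lfloor\beta K\rfloor$ sets in a fixed order. This at most doubles the sensitivity. On a disjoint union of $K$ sets, the original output has expected size at most $\beta K/2$. By Markov's inequality it is left intact with probability at least $1/2$, so the expected covered fraction is at least $1/2$. Theorem~\ref{thm:cover} applies again.
\end{proof}

\end{document}
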